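\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,algorithm}
\usepackage[noend]{algpseudocode}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\expe}{\mathbb{E}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\hM}{\widehat{M}}
\newcommand{\oc}{\overline{c}}

\begin{document}
\title{Monitoring Algorithmic Fairness by Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Many fairness properties of a decision maker are arithmetic expressions in
the transition probabilities of an unknown Markov chain. Henzinger, Karimi,
Kueffner, and Mallik proposed a frequentist and a Bayesian monitor that
estimate such an expression from one run, each with its own analysis and with
exponential resource bounds. We solve both of their monitoring problems with
one deterministic monitor and a proof of about a page. The monitor counts
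transitions and evaluates the expression at the observed frequencies. Its
number of registers and its update time are linear in the size of the
expression. The key observation is that the Chernoff bound for a transition
frequency holds unchanged although the number of samples is random. We also
show that the original frequentist algorithm can be wrong with probability
close to one, so a change of monitor is necessary.
\end{abstract}

\section{Introduction}

A runtime monitor for fairness watches a deployed system and reports, after
each event, an interval that probably contains a given measure of its bias.
Henzinger, Karimi, Kueffner, and Mallik~\cite{hkkm} formulated this task for
Markov chains with unknown transition probabilities. Their main result is that
every probabilistic specification expression (PSE) has a correct frequentist
monitor and a correct Bayesian monitor. For a PSE of size $n$, their bounds on
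registers and update time are $\mathcal{O}(n^42^{2n})$ and
$\mathcal{O}(n^22^n)$, respectively, and $\mathcal{O}(n^2)$ in special cases
\cite[Thms.~1, 2, 4, 5]{hkkm}.

Their frequentist argument aims to convert the run into independent unbiased
samples of the PSE. It uses time shifts for products, random reshuffling to
bound the memory, and a normal form for division. Their Bayesian argument
expands the PSE and its square into monomials, and tracks the posterior mean
of each.

We need none of these steps. First, the relative entropy between the estimated
and the true probability of an edge has the same exponential tail in both
settings. Second, we average this bound over the variables. Third, Pinsker's
inequality turns the average into an error bound for the expression. This
proves the main result with $\mathcal{O}(n)$ registers and update time, for
all PSEs, chains, priors, and confidence levels admitted in~\cite{hkkm}.

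Our statements differ from the original ones in two ways. The theorems
of~\cite{hkkm} name particular algorithms, and we use a different one. In the
frequentist case this is unavoidable, since the named algorithm is unsound
(Prop.~\ref{prop:counter}). In the Bayesian case we also give a short proof
for the named algorithm (Prop.~\ref{prop:bayes}). The other difference
concerns the accompanying convergence bound \cite[Thm.~3]{hkkm}. Its factor
$n\ln(2/\delta)$ becomes $(n+1)\ln(2e/\delta)$, or $(n+1)\ln(2/\delta)$ up to
rounding if the target error is known in advance. We discuss this after
Thm.~\ref{thm:speed}. The appendix contains complete proofs, which use no
result of~\cite{hkkm}.

\subsection{Motivating Examples}

\noindent\textbf{Lending \cite{hkkm}:}
Let $v_{gy}$ and $v_{\overline{g}y}$ be the probabilities that applicants from
the groups $g$ and $\overline{g}$ receive a loan. Demographic parity is
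$v_{gy}-v_{\overline{g}y}$, and disparate impact is
$v_{gy}\div v_{\overline{g}y}$. The obvious estimates substitute the observed
acceptance rates. We show that this works for every PSE.

\smallskip
\noindent\textbf{A random sample size:}
Suppose the initial state loops with probability $1/2$ and is otherwise left
forever. It is visited a geometric number $G$ of times. The final frequency of
the exit is $1/G$, whose mean is $\ln 2$ and not $1/2$. The outcomes thus
determine the sample size, and one cannot condition on that size and then
apply an inequality for independent samples.

\subsection{Related Work}

Albarghouthi and Vinitsky~\cite{av} monitor independent decisions by
estimating each variable and combining the estimates with a union bound and
interval arithmetic. We use interval arithmetic in their way for expressions
that contain division. Evaluating a division-free expression on independent
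Bernoulli variables is an idea of~\cite{hkkm}. Our monitor never generates
these variables, which appear only in the analysis.

The extended version~\cite{static} of that work treats partial observation,
and adds guarantees that hold at all times simultaneously, using confidence
sequences~\cite{howard}. Kueffner et al.~\cite{kmww} show that fixed-sample
intervals can fail under adaptive sampling of Markov decision processes, and
also turn to confidence sequences. Such sequences accommodate random sample
sizes, but they pay at least an iterated logarithm, which the convergence
bound of~\cite{hkkm} does not allow.

Most of our tools are known. Lem.~\ref{lem:bayes} is D\"umbgen's inequality
\cite[Prop.~2.1]{duembgen}, and we include the proof by gamma variables
(cf.~\cite{dw}). The averaging step is the fact that $e$ times a geometric
mean of p-values is a p-value; see Vovk and Wang~\cite{vw}. We know of no
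earlier statement of Lem.~\ref{lem:freq}. Its proof uses two classical
devices: ordering the stopping points of a binomial sampling
plan~\cite{armitage}, and comparing with a sample of fixed size, as is done
for inverse sampling (see, e.g.,~\cite{chen}).

\section{Preliminaries}

We write $[c\pm r]$ for $[c-r,c+r]$ and $x_+$ for $\max(x,0)$. The relative
entropy of two Bernoulli distributions is
$\kl(x,y)=x\ln\frac{x}{y}+(1-x)\ln\frac{1-x}{1-y}$, with the usual conventions
at $0$ and $1$. The main proof uses two textbook inequalities.

\smallskip
\noindent\textbf{Chernoff's bound \cite[Thm.~1]{hoeffding}:}
If $pr\le s\le r$, then $r\ge1$ independent tosses of a coin with bias $p$
show at least $s$ heads with probability at most $e^{-r\kl(s/r,p)}$.

\smallskip
\noindent\textbf{Pinsker's inequality \cite[Lem.~11.6.1]{ct}:}
Two distributions with relative entropy $D$ have total variation distance at
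most $\sqrt{D/2}$. So the two expectations of a function with values in
$[l,u]$ differ by at most $(u-l)\sqrt{D/2}$. For products of Bernoulli
distributions with means $x_a$ and $y_a$, we have $D=\sum_a\kl(x_a,y_a)$.

\subsection{Markov chains and register monitors}

The events $X_0,X_1,\ldots$ form a Markov chain on a finite set $Q$, with
transition matrix $M$ and any initial distribution. We assume neither
recurrence nor mixing. Among the first $t$ transitions, let $c_{ij}$ count
those from $i$ to $j$, and let $c_i=\sum_jc_{ij}$ count the \emph{departures}
from $i$.

A monitor has finitely many integer registers. It updates them after each
event and computes an interval from their contents. The radius of the interval
is the \emph{error}. As in~\cite{hkkm}, arithmetic operations, including the
square root in the output, have unit cost.

\section{Specifications and Problem Formulation}

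\subsection{Probabilistic Specification Expressions}

A \emph{monomial} is built from variables $v_{ij}$, where $i,j\in Q$, by
products and reciprocals. A PSE $\varphi$ is built from monomials and real
constants by $+$, $-$, and $\cdot$. Its value $\varphi(M)$ results from
substituting $M_{ij}$ for $v_{ij}$; denominators are assumed not to vanish at
$M$. We call $i$ the \emph{source} of $v_{ij}$.

The size $n$ of $\varphi$ is its number of operators. Let $k\le n+1$ be the
number of occurrences of variables, and assume $k\ge1$. For a division-free
expression $\psi$, let $[l_\psi,u_\psi]$ be its value in interval arithmetic
when each variable is replaced by $[0,1]$, as in \cite[Alg.~1]{hkkm}. Put
$R_\psi=u_\psi-l_\psi$.

\subsection{The Monitoring Problem}

Fix $Q$, $\varphi$, and $\delta\in(0,1]$; for $\delta=0$ one can output
$\mathbb{R}$. Let $\Lambda_t$ be the output after $X_0,\ldots,X_t$.

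\begin{problem}[Frequentist monitor]\label{prob:freq}
Ensure that $\pr(\varphi(M)\in\Lambda_t)\ge1-\delta$ for every Markov chain on
$Q$ and every $t$. Here $M$ is fixed and the path is random.
\end{problem}

\begin{problem}[Bayesian monitor]\label{prob:bayes}
Let the initial state be fixed, and let $M$ have the matrix beta prior with
given parameters $\theta_{ij}>0$. That is, its rows are independent, and row
$i$ is Dirichlet with parameters $(\theta_{ij})_j$. Ensure that
$\pr(\varphi(M)\in\Lambda_t)\ge1-\delta$ for every observed path, where $\pr$
is the posterior given that path.
\end{problem}

The priors allowed in~\cite{hkkm} are those with all $\theta_{ij}\ge1$.

\section{Frequentist and Bayesian Monitoring}

In the frequentist setting put $\theta=0$. In both settings define
\[
 \oc_{ij}=c_{ij}+\theta_{ij},\qquad
 \oc_i=c_i+\sum_j\theta_{ij},\qquad
 \hM_{ij}=\oc_{ij}/\oc_i .
\]

\subsection{The Main Principle}

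We measure the deviation on an edge by $Z_{ij}=\oc_i\kl(\hM_{ij},M_{ij})$,
with $Z_{ij}=0$ if $\oc_i=0$. The two settings differ only in the reason why
$Z_{ij}$ is small.

\begin{lemma}[Frequentist tail]\label{lem:freq}
In Prob.~\ref{prob:freq}, $\pr(Z_{ij}>z)\le2e^{-z}$ for all $z\ge0$.
\end{lemma}

\begin{lemma}[Bayesian tail]\label{lem:bayes}
In Prob.~\ref{prob:bayes}, $\pr(Z_{ij}>z)\le2e^{-z}$ for all $z\ge0$.
\end{lemma}

For the first lemma, regard each departure from $i$ as a coin toss, with heads
meaning a move to $j$. Once all other randomness is fixed, heads and tails
compete for a budget of $t$ steps, so no outcome has both more heads and more
tails than another. The outcomes that overestimate $M_{ij}$ therefore have a
least extreme member, and one Chernoff bound at that member covers them all.

\subsection{Implementation of the Monitor}

\begin{algorithm}
\caption{\texttt{CountingMonitor}, with parameters $Q,\varphi,\delta,\theta$}
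\label{alg:main}
\begin{algorithmic}[1]
\Function{Init}{$\sigma$}
 \State store $\sigma$, and set $c_{ij}\gets0$, $c_i\gets0$ for each
        $v_{ij}$ in $\varphi$
\EndFunction
\Function{Next}{$\sigma'$}
 \State increment those of $c_\sigma,c_{\sigma\sigma'}$ that are stored, and
        set $\sigma\gets\sigma'$
 \State $m\gets\min\{\oc_i\mid v_{ij}\text{ occurs in }\varphi\}$;
        \textbf{if} $m=0$ \textbf{then return} $\mathbb{R}$
 \State $\eta\gets\sqrt{k\ln(2e/\delta)/(2m)}$
 \State give each maximal division-free subexpression $\psi$ the value
        $[\psi(\hM)\pm R_\psi\eta]$\label{line:int}
 \State evaluate the remaining operators of $\varphi$ in interval arithmetic
 \State \Return the result, or $\mathbb{R}$ if the interval of a denominator
        contains $0$
\EndFunction
\end{algorithmic}
\end{algorithm}

The monitor is Alg.~\ref{alg:main}; before the first transition it outputs
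$\mathbb{R}$. For a division-free PSE, its verdict is just
$[\varphi(\hM)\pm R_\varphi\eta]$.

\begin{theorem}[Correctness]\label{thm:correct}
Alg.~\ref{alg:main} solves Prob.~\ref{prob:freq} when $\theta=0$, and
Prob.~\ref{prob:bayes} when $\theta$ is the parameter of the prior.
\end{theorem}

\begin{theorem}[Computational resources]\label{thm:resources}
For every PSE of size $n$, Alg.~\ref{alg:main} uses $\mathcal{O}(n)$ registers
and $\mathcal{O}(n)$ time per event.
\end{theorem}

\begin{theorem}[Convergence speed]\label{thm:speed}
Let $\varphi$ be division-free, and let $\varepsilon>0$.
\begin{enumerate}
\item[(a)] In both settings, the error of Alg.~\ref{alg:main} is at most
$\varepsilon$ on every path on which each source has a positive number of
departures that is at least
\[
 \frac{(n+1)R_\varphi^2\ln(2e/\delta)}{2\varepsilon^2}.
\]
\item[(b)] Given $\varepsilon$, there is a monitor for Prob.~\ref{prob:freq}
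with the same resource bounds that reaches error $\varepsilon$ after
$(n+1)\lceil R_\varphi^2\ln(2/\delta)/(2\varepsilon^2)\rceil$ departures from
each source.
\end{enumerate}
\end{theorem}

The bound in \cite[Thm.~3]{hkkm} is
$nR_\varphi^2\ln(2/\delta)/(2\varepsilon^2)$. Its factor $n$ is off by one:
for $\varphi=v_{ij}$ it asks for no observations, and one sample of a product
of $n+1$ variables with a common source consumes $n+1$ departures. Part~(b) is
that bound, corrected and rounded. We do not obtain $\ln(2/\delta)$ with a
single monitor for all $\varepsilon$. Note, however, that the algorithm named
in that theorem runs its subroutine with $\delta/3$. As printed, it therefore
uses $\ln(6/\delta)$, which exceeds our $\ln(2e/\delta)$. Part~(a) also gives
a Bayesian convergence bound, which~\cite{hkkm} does not provide.

\begin{remark}\label{rem:degree}
Long sums need not cost accuracy. For division-free $\varphi$, one may replace
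$k$ in Alg.~\ref{alg:main} by the syntactic degree $d$. This is $0$ for
constants and $1$ for variables, and it takes the maximum at $\pm$ and the sum
at products. Demographic parity and social burden~\cite{hkkm} have $d=1$.
\end{remark}

\section{Comparison with the Original Monitors}

The results above do not depend on this section.

The frequentist monitor of~\cite{hkkm} keeps, for each source, the multiset of
successors that it has seen but not used. To form a sample of a division-free
PSE, it draws from these multisets uniformly without replacement, waiting
whenever a needed one is empty. It reports the mean of its $\nu$ samples with
a radius of order $\nu^{-1/2}$. The analysis takes the draws to be independent
with the law of the corresponding row of $M$. This fails, because the size of
a multiset depends on its contents.

\begin{proposition}[Reshuffling is unsound]\label{prop:counter}
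For all $\delta,\gamma\in(0,1)$ there are a chain, a division-free PSE
$\varphi$, and a time at which the output of \cite[Alg.~2]{hkkm} contains
$\varphi(M)$ with probability less than $\gamma$.
\end{proposition}

The Bayesian monitor of~\cite{hkkm} maintains the posterior means of the
monomials of $\varphi$ and $\varphi^2$. Once these are all finite, it outputs
the Chebyshev interval. Its guarantees hold as stated, and their proof can be
shortened considerably.

\begin{proposition}[The original Bayesian monitor]\label{prop:bayes}
The verdicts of \cite[Alg.~4]{hkkm} satisfy Prob.~\ref{prob:bayes}. With like
terms collected, the algorithm needs $\mathcal{O}(n2^n)$ registers and time
per event, and $\mathcal{O}(n^2)$ if $\varphi$ is a weighted sum of monomials.
\end{proposition}

\section{Conclusion}

Transition counts suffice to monitor every PSE with linear resources, and the
frequentist and Bayesian monitors differ only by an offset in the counts. As
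in~\cite{hkkm}, the frequentist guarantee holds at each fixed time, and not at
all times simultaneously. We leave open whether the factor $e$ in
Thm.~\ref{thm:speed}(a) can be removed.

\appendix
\section{Appendices}

\subsection{The Counting Monitor: Detailed Proofs}

\noindent\textbf{Proof of Lem.~\ref{lem:freq}.}
Let $p=M_{ij}$. If $p\in\{0,1\}$, then $Z_{ij}=0$ almost surely, so assume
$0<p<1$. An \emph{excursion} runs from $i$ to the next visit to $i$, or forever
if there is none. Draw independently the path up to the first visit to $i$, an
i.i.d.\ list of excursions conditioned to start with the edge $(i,j)$, and an
i.i.d.\ list of excursions conditioned not to. At each visit to $i$, toss a
fresh coin with bias $p$. Append the next unused excursion from the first list
on heads, and from the second list on tails. By the strong Markov property,
this generates the chain.

Condition on everything but the coins. Let $T(s,f)\le\infty$ be the total
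number of transitions in the initial path, the first $s$ excursions of the
first list, and the first $f$ of the second. Then $(c_{ij},c_i-c_{ij})$ is
obtained by tossing until the numbers $(s,f)$ of heads and tails first satisfy
$T(s,f)\ge t$. Call the finitely many pairs that can arise in this way
\emph{terminal}. Since $T$ is nondecreasing in both arguments,
\begin{equation}\label{eq:order}
 \text{no terminal pair exceeds another in both coordinates.}
\end{equation}
Indeed, tosses leading to the larger pair would have reached $T\ge t$ at least
one toss earlier.

Call a terminal pair \emph{high} if $s>p(s+f)$ and
$(s+f)\kl(\frac{s}{s+f},p)>z$. If there are high pairs, choose one,
$(s_0,f_0)$, that minimizes $s-f$. Every high pair $(s,f)$ has $s\ge s_0$ and
$f\le f_0$. For by minimality, $s<s_0$ would force $f<f_0$, and $f>f_0$ would
force $s>s_0$, both contrary to~\eqref{eq:order}.

Suppose that the tossing ends in a high pair. Then the $s_0$-th head is
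preceded by at most $f_0$ tails, so the first $s_0+f_0$ coins of the infinite
sequence show at least $s_0$ heads. By Chernoff's bound, this has probability
at most $e^{-z}$. Exchanging heads and tails gives the same bound for
$s<p(s+f)$. Add the two bounds and average over the conditioning.\qed

\medskip
\noindent\textbf{Proof of Lem.~\ref{lem:bayes}.}
Assume $|Q|\ge2$, since otherwise $Z_{ij}=0$. The likelihood of the path is
$\prod_{a,b}M_{ab}^{c_{ab}}$, so the posterior is matrix beta with parameters
$\oc_{ab}$. Hence $M_{ij}$ has the law of $G/(G+H)$, where $G$ and $H$ are
independent standard gamma variables with shapes $s=\oc_{ij}$ and $f=\oc_i-s$.
Put $\mu=\hM_{ij}=s/(s+f)$. For $q\in(0,1)\setminus\{\mu\}$, put
$\lambda=\frac{q-\mu}{q(1-q)}$. Seen from $\mu$, the value $G/(G+H)$ lies at or
beyond $q$ exactly when $\lambda((1-q)G-qH)\ge0$. By Markov's inequality, the
probability of this is at most
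\[
 \expe\,e^{\lambda((1-q)G-qH)}
 =\Bigl(\frac{q}{\mu}\Bigr)^{s}\Bigl(\frac{1-q}{1-\mu}\Bigr)^{f}
 =e^{-\oc_i\kl(\mu,q)} .
\]
For $z>0$, apply this to the two solutions $q$ of $\oc_i\kl(\mu,q)=z$, one on
each side of $\mu$. The case $z=0$ is trivial.\qed

\medskip
\noindent\textbf{Proof of Thm.~\ref{thm:correct}.}
Number the occurrences of variables by $a=1,\ldots,k$, and write $M_a$,
$\hM_a$, $Z_a$ for the quantities of the corresponding edge. Let $\overline Z$
be the average of the $Z_a$, and put $z=\ln(2/\delta)$. By Markov's inequality,
convexity, and Lem.~\ref{lem:freq} or~\ref{lem:bayes},
\begin{equation}\label{eq:avg}
 \pr(\overline Z>z+1)\le\expe(\overline Z-z)_+
 \le\frac1k\sum_a\expe(Z_a-z)_+\le\int_z^\infty2e^{-y}\,dy=\delta .
\end{equation}
So it suffices to show that the output is correct when
$\overline Z\le z+1=\ln(2e/\delta)$. This is clear if $m=0$. Otherwise
$\sum_a\kl(\hM_a,M_a)\le k\overline Z/m\le2\eta^2$.

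Let $\psi$ be a division-free subexpression, and replace its occurrences of
variables by independent Bernoulli variables. The result lies in
$[l_\psi,u_\psi]$. The two operands of each operator are independent, so
expectation commutes with every operator. Thus the result has expectation
$\psi(\hM)$ if the means are $\hM_a$, and $\psi(M)$ if they are $M_a$.
Pinsker's inequality gives $|\psi(\hM)-\psi(M)|\le R_\psi\eta$. Hence all
intervals in Line~\ref{line:int} contain the true values, and interval
arithmetic preserves this.\qed

\medskip
\noindent\textbf{Proof of Thms.~\ref{thm:resources} and~\ref{thm:speed}(a).}
The monitor stores one state and at most $2k$ counters. The numbers $R_\psi$,
$\sum_j\theta_{ij}$, and $\ln(2e/\delta)$ are constants. An update makes one
pass over the counters and one over the syntax tree. For division-free
$\varphi$ and $m>0$, the error is $R_\varphi\sqrt{k\ln(2e/\delta)/(2m)}$,
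where $k\le n+1$ and $m$ is at least the least number of departures from a
source.\qed

\subsection{Refinements of the Convergence Bound}

\noindent\textbf{Proof of Thm.~\ref{thm:speed}(b).}
We follow Hoeffding's treatment of U-statistics \cite[Sec.~5]{hoeffding}.
Assume $R_\varphi>0$, since otherwise $\varphi$ is constant. Put
$r=\lceil R_\varphi^2\ln(2/\delta)/(2\varepsilon^2)\rceil$. Assign to the
occurrences with source $i$ consecutive disjoint blocks of $r$ departures from
$i$. Each occurrence counts how often its edge is taken in its block. The
monitor outputs $\mathbb{R}$ until all blocks are complete, which takes at
most $(n+1)r$ departures per source. From then on it outputs
$[F\pm\varepsilon]$, where $F$ is the value of $\varphi$ with each occurrence
replaced by the frequency in its block.

Generate the chain from independent infinite i.i.d.\ lists of successors, one
for each state~\cite{billingsley}. Then $F$ is defined whether or not the
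blocks are ever completed. Let $W_h$ be the value of $\varphi$ on the $h$-th
edge indicators of the blocks. The variables $W_1,\ldots,W_r$ are independent,
lie in $[l_\varphi,u_\varphi]$, and have mean $\varphi(M)$. Given the block
counts, the blocks remain independent and each is exchangeable, so the
conditional expectation of the average $\overline W$ is $F$. By Jensen's
inequality and Hoeffding's lemma~\cite{hoeffding},
\[
 \expe\,e^{\lambda(F-\varphi(M))}
 \le\expe\,e^{\lambda(\overline W-\varphi(M))}
 \le e^{\lambda^2R_\varphi^2/(8r)} .
\]
Markov's inequality with $\lambda=\pm4r\varepsilon/R_\varphi^2$ now gives
$\pr(|F-\varphi(M)|>\varepsilon)\le2e^{-2r\varepsilon^2/R_\varphi^2}
\le\delta$.\qed

\medskip
\noindent\textbf{Proof of Rem.~\ref{rem:degree}.}
Let $D_\psi$ be the relative entropy between the distributions on
$\{l_\psi,u_\psi\}$ with means $\psi(\hM)$ and $\psi(M)$; it is $0$ if
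$R_\psi=0$. For $\psi=\psi_1\pm\psi_2$ with
$R_\psi=R_{\psi_1}+R_{\psi_2}>0$, joint convexity of $\kl$ gives
$D_\psi\le(R_{\psi_1}D_{\psi_1}+R_{\psi_2}D_{\psi_2})/R_\psi$. For
$\psi=\psi_1\cdot\psi_2$, multiply independent draws for the two factors and
round the product randomly, without bias, to $l_\psi$ or $u_\psi$. The data
processing inequality~\cite{ct} gives $D_\psi\le D_{\psi_1}+D_{\psi_2}$. By
induction, $D_\varphi\le\sum_aw_a\kl(\hM_a,M_a)$ for weights $w_a\ge0$ that
depend only on $\varphi$ and sum to at most $d$. Since $z\ge0$,
\eqref{eq:avg} holds with the weights $w_a/d$ in place of $1/k$. Apply
Pinsker's inequality to $D_\varphi$.\qed

\subsection{The Original Monitors: Detailed Proofs}

\noindent\textbf{Proof of Prop.~\ref{prop:counter}.}
Let $K\to\infty$ and $q=1/(K\sqrt{\ln K})$. The chain starts in state $1$.
Each state $i\le K$ loops with probability $1-q$ and otherwise exits to $i+1$.
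The state $K+1$ is absorbing. For $\varphi=\prod_{i=1}^{K+1}v_{ii}$ we have
$R_\varphi=1$ and $\varphi(M)=(1-q)^K\to1$.

The multiset of a state $i\le K$ receives $G_i-1$ loops and then one exit,
where the $G_i$ are independent geometric variables with mean $1/q$. The
monitor eventually completes exactly $\nu=\min_iG_i$ samples
$W_1,\ldots,W_\nu$, and its output then stays fixed. A sample is $1$ if all its
draws are loops, and $0$ otherwise. For fixed $r$ we have
$\pr(\nu>r)=(1-q)^{Kr}\to1$, so $\nu\to\infty$ in probability.

The first sample cannot be completed before the chain reaches $K+1$. All later
draws therefore take place after all exits have been recorded. Condition on
the path, and let $2\le h\le\nu$. The $h$-th draw for $i$ is the exit with
probability $1/(G_i-1)$ or $1/G_i$, according to whether the first draw for $i$
was made before or after the exit was recorded. Draws for different states are
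conditionally independent, so $W_h=1$ has conditional probability at most
$\prod_{i\le K}(1-1/G_i)$. Since
$\expe(1/G_i)=\frac{q}{1-q}\ln\frac1q$, we get
\[
 \expe\Bigl(\frac1\nu\sum_{h=2}^{\nu}W_h\Bigr)
 \le\prod_{i\le K}\bigl(1-\expe(1/G_i)\bigr)
 \le e^{-Kq\ln(1/q)}\le e^{-\sqrt{\ln K}}\to0 .
\]
Also $W_1/\nu\to0$ in probability. Thus the center and the radius of the final
output tend to $0$ in probability, while $\varphi(M)\to1$. Choose $K$ so that
the final output contains $\varphi(M)$ with probability less than $\gamma/2$.
Then choose $t$ so that the output is final by time $t$ with probability at
least $1-\gamma/2$.\qed

\medskip
\noindent\textbf{Proof of Prop.~\ref{prop:bayes}.}
For correctness we follow~\cite{hkkm}, without the case distinctions. For a
matrix $\alpha$ with positive entries and row sums $\alpha_i$, put
$B(\alpha)=\prod_i\bigl(\prod_j\Gamma(\alpha_{ij})\bigr)/\Gamma(\alpha_i)$. The
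posterior density is $\prod M_{ij}^{\oc_{ij}-1}/B(\oc)$. So a monomial with
exponent matrix $E$ has posterior mean $B(\oc+E)/B(\oc)$ whenever $\oc+E$ has
positive entries. Since $\Gamma(x+1)=x\Gamma(x)$, incrementing $\alpha_{ij}$
multiplies $B(\alpha)$ by $\alpha_{ij}/\alpha_i$. A transition from $i$ to $j$
therefore multiplies the mean by
\[
 \frac{\oc_{ij}+E_{ij}}{\oc_i+E_i}\cdot\frac{\oc_i}{\oc_{ij}},
\]
which is the update in \cite[Alg.~3]{hkkm}. By linearity, the monitor obtains
the posterior mean $\mu$ and variance $S$ of $\varphi(M)$. By Chebyshev's
inequality, its verdict $[\mu\pm\sqrt{S/\delta}]$ is correct.

Let $A_\psi$ be the set of exponent matrices in the expansion of $\psi$,
ignoring cancellation, and let $b_\psi=|A_\psi+A_\psi|\ge|A_\psi|$. Constants
and monomials have $b_\psi=1$. If two operands have the values $b_1$ and $b_2$,
then their product has $b\le b_1b_2$, and their sum or difference has
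$b\le b_1+b_2+b_1b_2$. In each case $1+b\le(1+b_1)(1+b_2)$. Hence $\varphi$ and
$\varphi^2$ have fewer than $2^{n+1}$ monomials, each of size
$\mathcal{O}(n)$. If $\varphi$ is already a weighted sum of monomials, the
expansion of $\varphi^2$ has total size $\mathcal{O}(n^2)$. Each monomial needs
$\mathcal{O}(1)$ registers, and its mean is initialized or updated in time at
most linear in its size.\qed

\end{document}
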